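\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\hd}{\hat d}
\newcommand{\avg}{\overline{\Delta^{-2}}}
\newcommand{\query}[2]{\mathsf{Q}(#1,#2)}

\title{A Short Proof of the $n\log n$ Bound for Learning\\ Nearest Neighbor Graphs from Noisy Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the task of finding the nearest neighbor of each of $n$ points when distances are observed only through noise. Mason, Tripathy and Nowak showed that their algorithm \texttt{ANNEasy} does this with $\Oh(n\log(n)\avg)$ queries on hierarchically clustered data, where $\avg$ is the average cost of a pair inside a cluster. We give a short, self-contained proof for the same algorithm under the same separation condition. A single geometric fact about the first point of a cluster replaces the recursive analysis. It identifies the queries between clusters exactly: a pair joining two sibling clusters is queried once if it contains the first point of either, and never otherwise. The resulting bound has explicit constants and holds for binary hierarchies of any shape.
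\end{abstract}

\section{Introduction}\label{sec:intro}
Network delays and human similarity judgments are distances that can be measured only approximately, and at a cost. To find the closest item to every item, one must decide which pairs to measure and how often to repeat each measurement. The triangle inequality helps with the first decision and confidence intervals help with the second. Mason, Tripathy and Nowak \cite{mtn19} combined the two to treat the following problem.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{\textbf{Problem Statement:} An oracle returns independent noisy values of an unknown metric on $n$ points. Using few oracle calls, output the nearest neighbor of every point, so that all $n$ answers are right with probability at least $1-\delta$.}}
\medskip

Their main result \cite[Theorem 4.6]{mtn19} is an $\Oh(n\log(n)\avg)$ query bound for data that form a balanced binary hierarchy of separated clusters. This paper gives a simpler proof of that result.

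\subsection{Related work}
The only earlier proof we know is the one in \cite{mtn19}. It validates the confidence bounds by induction over the rounds, imports the sample complexity of successive elimination \cite{emm06}, and treats reused samples by cases. It then follows the active sets through a run on two clusters \cite[Lemma B.5]{mtn19} and applies that lemma recursively. A later paper by the same authors \cite{mtn21} uses cover trees to obtain $\Oh(n\log^2(n)\kappa)$ queries without a cluster assumption, where $\kappa$ depends on the noise and the geometry. That result concerns a different algorithm and does not give the theorem considered here.

Several of our ingredients are known. The idea that the first point of a cluster rules out distant candidates for the later points is from \cite{mtn19}, as is Lemma~\ref{lem:pivot}, which we reprove in a few lines. Lemma~\ref{lem:often} is the usual gap argument for successive elimination \cite{emm06}, applied to the total count of a pair. Pruning by a factor of two is classical for exact distances; see, e.g., \cite{moore00}. Grouping pairs of points by pairs of separated clusters is familiar from \cite{ck95}.

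\subsection{Main contributions}
We prove the hierarchical bound (Theorem~\ref{thm:main}) with no induction over rounds, no two-cluster lemma and no recursion. The only outside result used is the subGaussian tail bound.

The new step is Lemma~\ref{lem:leader}, a statement about the metric alone, which implies that the first point of a cluster is measured against the whole \emph{parent} cluster. A recursive proof has to argue that samples taken outside a subcluster do not disturb the run inside it, a point left implicit in \cite{mtn19}. Lemma~\ref{lem:leader} deals with all earlier points at once, and the theorem follows by counting.

The general complexity bound and the correctness theorem of \cite{mtn19} follow from the same lemmas. Section~\ref{sec:setup} fixes notation, Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:analysis} contains the analysis, which is completed in Appendix~\ref{app:proofs}. Appendix~\ref{app:flat}, which is not needed for the proof, shows that separated clusters without a hierarchy can cost $\Omega(n^2)$ queries.

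\section{Problem setup and summary of our approach}\label{sec:setup}
Let $\X=\{1,\dots,n\}$, $n\ge4$, carry a metric $d$ in which every point $j$ has a unique nearest neighbor $j^*$. The labeling of the points is arbitrary. Fix $\delta\in(0,1)$. A query $\query{j}{k}$ returns $d_{j,k}+\eta$, where the noise variables $\eta$ are independent, centered and $1$-subGaussian. Define the gaps and costs by
\[
\Delta_{j,k}:=d_{j,k}-d_{j,j^*}\quad(k\ne j,j^*),\qquad
\Delta_{j,j^*}:=\min_{k\ne j,j^*}\Delta_{j,k},
\]
\begin{equation}\label{eq:H}
H_{j,k}:=\max\Big\{1,\ \frac{\log(n^2/(\delta\Delta_{j,k}))}{\Delta_{j,k}^2}\Big\}.
\end{equation}
The maximum with $1$ records that a measured pair costs at least one query. It is tacit in \cite{mtn19}. We explain after Theorem~\ref{thm:main} why it is necessary and loses nothing.

We count queries pair by pair, by answering two questions.
\begin{itemize}
\item \emph{How often is a pair queried?} Only while its confidence interval is wide compared with its gap. For a pair in different clusters this means at most once.
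\item \emph{Which pairs are queried?} Between two sibling clusters, only those containing the first point of one of them. There are at most $n$ such pairs per level.
\end{itemize}

\section{Algorithm}\label{sec:alg}
Let $T_{j,k}=T_{k,j}$ be the current number of samples of the pair $\{j,k\}$ and $\hd_{j,k}$ their mean. Put
\[
L_{j,k}:=\hd_{j,k}-C(T_{j,k}),\qquad U_{j,k}:=\hd_{j,k}+C(T_{j,k}),\qquad
C(t):=\sqrt{\frac{2\log(4n^2t^2/\delta)}{t}}.
\]
For unsampled pairs and on the diagonal, $L=-\infty$ and $U=\infty$. The width $C$, written $C_{\delta/n}$ in \cite{mtn19}, is decreasing on $[1,\infty)$ because the logarithm exceeds $2$. With $u_j:=\min_m U_{j,m}$, the \emph{active set} of $j$ is
\begin{equation}\label{eq:active}
\A_j:=\{k\ne j:\ L_{j,k}<u_j\ \text{ and }\ L_{k,m}\le 2U_{j,m}\text{ for all }m\}.
\end{equation}
Algorithm~\ref{alg:easy} is \texttt{ANNEasy} of \cite[Section 4.1]{mtn19}, with its subroutine written inline.\footnote{We follow the definition in the text of \cite{mtn19}. Its pseudocode has two index misprints: $T[i,k]$ for $T[j,k]$, and $U[a,k]$ for $U[j,k]$.} A pair $\{j,k\}$ can be queried only in rounds $j$ and $k$.

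\begin{algorithm}[ht]
\caption{\texttt{ANNEasy} \cite{mtn19}}\label{alg:easy}
\begin{algorithmic}[1]
\FOR{round $j=1$ \TO $n$}
\STATE Compute $\A_j$ from \eqref{eq:active}
\WHILE{$|\A_j|>1$}
\STATE $t\leftarrow\min_{k\in\A_j}T_{j,k}$
\STATE Call $\query{j}{k}$ once for each $k\in\A_j$ with $T_{j,k}=t$
\STATE Update $T,\hd,L,U$ and recompute $\A_j$ from \eqref{eq:active}
\ENDWHILE
\STATE Output the element of $\A_j$ as the nearest neighbor of $j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Confidence bounds on the distances}
Draw an infinite sequence of responses for each pair in advance. The mean of the first $t$ responses errs by $C(t)$ or more with probability at most $2e^{-tC(t)^2/2}=\delta/(2n^2t^2)$. The sum of this over all pairs and all $t\ge1$ is less than $\delta$. So, with probability at least $1-\delta$, every sampled pair satisfies
\begin{equation}\label{eq:good}
d_{j,k}-2C(T_{j,k})<L_{j,k}<d_{j,k}<U_{j,k}<d_{j,k}+2C(T_{j,k})
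\end{equation}
at all times. We call this the \emph{good event}. The two middle inequalities hold trivially for unsampled pairs and on the diagonal.

\section{Analysis}\label{sec:analysis}
From now on we work on the good event, so every argument is deterministic. Proofs not given here are in Appendix~\ref{app:proofs}.

\subsection{Correctness of \texttt{ANNEasy}}
\begin{lemma}\label{lem:ball}
In round $j$, the point $j^*$ is always active. If $k$ is active at the start of the round, then $T_{j,k}\ge1$ at its end.
\end{lemma}
\begin{proof}
Every $a\ne j$ with $d_{j,a}\le u_j$ is active, since $L_{j,a}<d_{j,a}\le u_j$ and $L_{a,m}<d_{j,a}+d_{j,m}\le2U_{j,m}$ for all $m$. This applies to $j^*$. Now let $k$ be active and unsampled at the start. If $u_j=\infty$, all $n-1$ candidates are active. Otherwise a point attaining $u_j$ is active and differs from $k$. In both cases the loop is entered with $t=0$, and $k$ is queried.
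\end{proof}

\begin{lemma}\label{lem:often}
If round $j$ queries $k$ when $T_{j,k}=t\ge1$, then $\Delta_{j,k}<4C(t)$. Consequently, $T_{j,k}\le513H_{j,k}$ just after any query of $k$ in round $j$.
\end{lemma}

By Lemma~\ref{lem:often} every round ends, and by Lemma~\ref{lem:ball} round $j$ outputs $j^*$.

\subsection{Complexity of \texttt{ANNEasy}}
Say that $i$ \emph{sees} a point $\ell\ne i$ if
\begin{equation}\label{eq:sees}
d_{m,\ell}\le2d_{m,i}\qquad\text{for all }m<i.
\end{equation}
Say that $i$ \emph{shields $j$ from $k$} if $i<j$, $i$ sees both $j$ and $k$, and $d_{i,k}\ge2d_{i,j}+6C(1)$. These are the conditions of \cite[Lemma 4.3]{mtn19}. They depend only on the metric and the labeling.

\begin{lemma}\label{lem:pivot}
If $i$ sees $\ell$, then $\{i,\ell\}$ has been sampled by the end of round $i$. If $i$ shields $j$ from $k$, then round $j$ never queries $k$.
\end{lemma}

This already gives the bound of \cite[Theorem 4.4]{mtn19} for arbitrary metrics.

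\begin{theorem}\label{thm:general}
Let $I_{j,k}=0$ if some point shields $j$ from $k$, and $I_{j,k}=1$ otherwise. On the good event, \texttt{ANNEasy} returns the nearest neighbor graph after at most
$513\sum_{j<k}\max\{I_{j,k}H_{j,k},\,I_{k,j}H_{k,j}\}$
queries.
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:often} and~\ref{lem:pivot} to the last query of each pair.
\end{proof}
The form stated in \cite{mtn19} results from writing $\max\{x,y\}=x+(y-x)_+$.

\subsection{Adaptive gains on hierarchical data}
A set $S\subseteq\X$ is \emph{separated} if it satisfies the cluster condition of \cite{mtn19}:
\begin{equation}\label{eq:sep}
d_{i,k}\ge2d_{i,j}+6C(1)\qquad\text{for all }i,j\in S\text{ and }k\notin S.
\end{equation}
A \emph{hierarchy} is a binary tree of nonempty separated sets, with root $\X$, in which each internal node is the disjoint union of its two children.

\begin{lemma}\label{lem:leader}
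Let a node $P$ of a hierarchy have children $A$ and $B$. Then $p=\min A$ sees every other point of $P$.
\end{lemma}
\begin{proof}
Let $\ell\in P$ and $m<p$, so that $m\notin A$. If $m$ and $\ell$ both lie in $B$, then $d_{m,\ell}\le d_{m,p}$ because $B$ is separated. Otherwise one of the separated sets $A,P$ contains $p$ and $\ell$ but not $m$. Then $d_{p,\ell}\le d_{p,m}$, and so $d_{m,\ell}\le d_{m,p}+d_{p,\ell}\le2d_{m,p}$.
\end{proof}

Together with \eqref{eq:sep} for $A$, the lemma shows that $p$ shields every other point of $A$ from all of $B$. Counting the remaining pairs gives the main theorem.

\begin{theorem}\label{thm:main}
Suppose $\X$ has a hierarchy of height $h$ whose leaves $\Cl_1,\dots,\Cl_{n/\nu}$ have size $\nu\ge2$, and let
\[
\avg:=\frac1{n\nu}\sum_{i=1}^{n/\nu}\ \sum_{j,k\in\Cl_i,\ j\ne k}H_{j,k}.
\]
For any labeling of the points, with probability at least $1-\delta$, \texttt{ANNEasy} returns the nearest neighbor graph after at most
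\begin{equation}\label{eq:main}
nh+513\,n\nu\,\avg
\end{equation}
queries. Exactly $\sum_P(|P|-1)$ of the queries join different leaves, where $P$ ranges over the internal nodes. In particular, if the tree is balanced and $\nu=\Oh(\log n)$, the number of queries is $\Oh(n\log(n)\avg)$.
\end{theorem}

The last sentence is \cite[Theorem 4.6]{mtn19}, whose balance assumption is stated at the start of its proof there. (For $\nu=1$ the sum defining $\avg$ would be empty.)

In \cite{mtn19} the average is written without the maximum in \eqref{eq:H}. The fraction in \eqref{eq:H} is always at least $-1$, so the maximum raises the average by at most $2$. The two statements therefore agree whenever the original average is bounded below by a positive constant, which the last step of the original proof also requires. When it is not so bounded, as happens if all distances are scaled up, the version without the maximum is false. Indeed, the leaves have average depth at least $\log_2(n/\nu)$, so the queries between leaves alone number at least $\frac n2\log_2(n/\nu)$.

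For $\sqrt n$ clusters of size $\sqrt n$ that are the leaves of a hierarchy of any shape, we have $h<\sqrt n$, and \eqref{eq:main} is $\Oh(n^{3/2}\avg)$. This is the bound of \cite[Theorem 4.5]{mtn19}. That statement asks only that the individual clusters be separated, but its proof applies the two-cluster lemma to unions of clusters. Appendix~\ref{app:flat} shows that separation of the individual clusters does not suffice.

\section{Conclusion}
On hierarchical data and on the good event, the queries that \texttt{ANNEasy} makes between clusters do not depend on the noise. At each split they form two stars, centered at the first points of the two children. Noise affects only the pairs inside the leaves, and each of these is bounded separately. Adding the two contributions gives the $\Oh(n\log(n)\avg)$ bound.

\appendix
\section*{Appendix}
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:often}}
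\begin{proof}
At the start of the iteration that makes the query, at least two points are active, $j^*$ is among them, and all of them have at least $t$ samples. Choose an active $a\ne j^*$, taking $a=k$ if $k\ne j^*$. By \eqref{eq:active} and \eqref{eq:good},
\[
d_{j,a}-2C(t)<L_{j,a}<U_{j,j^*}<d_{j,j^*}+2C(t).
\]
Hence $\Delta:=\Delta_{j,k}\le\Delta_{j,a}<4C(t)$. In terms of $s:=t\Delta^2/32$, this says
\[
s<\log\frac{4^6n^2}{\delta\Delta^4}+2\log s\le4\log\frac{n^2}{\delta\Delta}+\frac{3s}4,
\]
where we used $n\ge4$ and $\log s\le s/e$. So $s<16\log(n^2/(\delta\Delta))$, which gives $t<512H_{j,k}$ and $t+1\le513H_{j,k}$. The last bound is trivial for $t=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pivot}}
\begin{proof}
Suppose $i$ sees $\ell$ and $\{i,\ell\}$ is unsampled at the start of round $i$. At that moment $L_{i,\ell}=-\infty$, and $U_{i,m}=\infty$ for $m\ge i$. For $m<i$ we have $L_{\ell,m}<d_{m,\ell}\le2d_{m,i}<2U_{i,m}$. Thus $\ell$ is active, and Lemma~\ref{lem:ball} gives the first claim.

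If $i$ shields $j$ from $k$, then $\{i,j\}$ and $\{i,k\}$ have therefore been sampled before round $j$. Throughout that round, \eqref{eq:good} gives
\[
L_{k,i}>d_{i,k}-2C(1)\ge2d_{i,j}+4C(1)>2U_{j,i},
\]
so $k$ is never active.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
On the good event the output is correct by Lemmas~\ref{lem:ball} and~\ref{lem:often}. By Lemma~\ref{lem:often}, a pair $\{j,k\}$ is queried at most $513\max\{H_{j,k},H_{k,j}\}$ times. The pairs inside leaves thus cost at most $513n\nu\avg$ in total.

Let $j$ and $k$ lie in different leaves. The leaf of $j$ has a second point, so \eqref{eq:sep} gives $d_{j,k}\ge d_{j,j^*}+6C(1)$. Hence $\Delta_{j,k}>4C(t)$ for all $t\ge1$, and likewise for $\Delta_{k,j}$. By Lemma~\ref{lem:often} the pair is queried at most once.

Each such pair joins the two children $A,B$ of exactly one node $P$. By Lemma~\ref{lem:leader} and \eqref{eq:sep}, the point $\min A$ sees all of $B$ and shields the rest of $A$ from $B$. The same holds with $A$ and $B$ exchanged. By Lemma~\ref{lem:pivot}, the queried pairs between $A$ and $B$ are exactly the $|P|-1$ pairs containing $\min A$ or $\min B$. Nodes of equal depth are disjoint, so $\sum_P(|P|-1)\le nh$. This proves \eqref{eq:main}.

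Finally, a balanced tree has $h=\Oh(\log n)$, and $\avg\ge(\nu-1)/\nu\ge1/2$.
\end{proof}

\subsection{A remark on \texttt{ANNTri}}
The correctness theorem \cite[Theorem 4.1]{mtn19} concerns a variant, \texttt{ANNTri}, with the same sampling rule. It derives further upper and lower bounds on $d_{j,k}$ of the forms
\[
U'_{i,j}+U'_{i,k}\qquad\text{and}\qquad
\big(\max\{L'_{i,j},L'_{i,k}\}-\min\{U'_{i,j},U'_{i,k}\}\big)_+,
\]
where primes denote bounds already available. A point $k$ is active if the best lower bound on $d_{j,k}$ is below every upper bound on a distance from $j$. By the triangle inequality, both rules preserve the property $L'\le d<U'$. So on the good event $j^*$ is always active, and every active $a$ has $L_{j,a}<U_{j,j^*}$. The proof of Lemma~\ref{lem:often} uses no other property of the active set. Hence \texttt{ANNTri} also stops with the correct graph, with probability at least $1-\delta$.

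\section{Separated clusters without a hierarchy}\label{app:flat}
\begin{theorem}
Let $n=r^2$ with $r\ge4$ even. There is a labeled metric space consisting of $r$ separated clusters of size $r$, with all $H_{j,k}=1$, on which \texttt{ANNEasy} makes at least $n^2/16$ queries on the good event.
\end{theorem}
\begin{proof}
Measure lengths in units of $6C(1)$, and put $R=2^r$ and $y_s=2^s-1$. For $1\le a\le r$, cluster $a$ is a path $x_{a,0},\dots,x_{a,r-1}$ in which $x_{a,s}$ is at distance $y_s$ from $x_{a,0}$. Join $o:=x_{1,0}$ to $x_{a,0}$ by an edge of length $R$ if $2\le a\le r/2$ (the \emph{near} clusters), and of length $2R+1$ if $a>r/2$ (the \emph{far} clusters). Use the metric of this tree and label the points lexicographically.

Each cluster is separated, since $R\ge2y_{r-1}+1$. Nearest neighbors are unique and every gap is at least one unit, so all $H_{j,k}=1$.

Let $j=x_{a,s}$ be near with $s\ge1$, let $k=x_{b,t}$ be far with $t\le s$, and put $p=x_{a,0}$. At the start of round $j$ the pair $\{j,k\}$ is unsampled. We check that $L_{k,m}\le2U_{j,m}$ then holds for every $m$.
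\begin{itemize}
\item If $m$ is outside cluster $a$, the path from $m$ to $j$ passes through $o$. Since $d_{o,k}=2R+1+y_t\le2d_{o,j}$, we get $d_{m,k}\le d_{m,o}+2d_{o,j}\le2d_{m,j}$, and \eqref{eq:good} applies.
\item If $m=p$, note that $o$ sees every other point and $d_{o,k}\ge2d_{o,p}+1$. So $o$ shields $p$ from $k$. Round $k$ has not yet occurred, so $L_{k,p}=-\infty$.
\item If $m=x_{a,s'}$ with $0<s'<s$, note that $p$ sees its own cluster, because all earlier points are at distance at least $R$ from $p$. As $y_s\ge2y_{s'}+1$, the point $p$ shields $m$ from $j$, so $U_{j,m}=\infty$.
\item If $m\ge j$, then $U_{j,m}=\infty$.
\end{itemize}
Thus $k$ is active, and $\{j,k\}$ is queried by Lemma~\ref{lem:ball}. The number of these pairs is
\[
\Big(\frac r2-1\Big)\,\frac r2\,\sum_{s=1}^{r-1}(s+1)\ \ge\ \frac r4\cdot\frac r2\cdot\frac{r^2}2=\frac{n^2}{16}.\qedhere
\]
\end{proof}

\end{document}
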